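# RELABELING THE SPECTRUM IN PRIVATE CONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounds of Fawaz, Muthukrishnan and Nikolov for private convolution see a filter only through the sorted list of magnitudes of its Fourier coefficients. We ask how the optimal mean squared error changes when this list is assigned to the frequencies in a different order. We work on any finite abelian group of order $N\ge4$, with unrestricted real inputs, $0<\varepsilon\le1$ and $0\le\delta\le(\varepsilon/10)^3$. For every list, we determine the largest and the smallest error up to absolute constants. At least 99% of the assignments are within a constant of the largest, and an algorithm using $O(\log\log N)$ Fourier transforms is optimal up to a constant for all of these. For $\delta=0$ and ideal band-pass filters on the Boolean cube, we also identify the cheap assignments. Up to polynomial losses and a small exceptional part of the pass band, they are those whose pass band is covered by few subspaces of controlled size.

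## BACKGROUND

**[0001]** Fawaz, Muthukrishnan and Nikolov (*Method and Apparatus for Nearly Optimal Private Convolution*; also arXiv:1301.6447; below, FMN) convolve a private sequence with a public filter. Let $w_1\ge\dots\ge w_N$ be the magnitudes of the filter's Fourier coefficients, normalized as in [0005]. FMN obtain mean squared error $O(\varepsilon^{-2}\ln(1/\delta)\|w\|_1^2)$. For small constant privacy parameters they prove the lower bound $\Omega(\max_r r^2w_r^2/\log^2N)$. Both arguments relabel the frequencies freely.

**[0002]** For general linear queries, Hardt and Talwar (STOC 2010), Bhaskara, Dadush, Krishnaswamy and Talwar (STOC 2012), and Nikolov, Talwar and Zhang (STOC 2013) approximate the optimal error within polylogarithmic factors. Edmonds, Nikolov and Ullman (STOC 2020) come within $O(\log(1/\delta))$ for large databases. Lebeda, Nikolov and Tang (arXiv:2512.21499) find optimal Gaussian factorizations for marginals. For running sums, Bairaktari, Dahl and Larsen (arXiv:2607.00876) and Harrison and Leeman (arXiv:2609.17650) prove tight lower bounds, the latter also for mean squared error. These two proofs use the tree structure of intervals.

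**[0003]** Known examples already show that the labels can matter. Under pure privacy, $k$ independent parities cost a factor of order $k$ more than $k$ parities forming a subspace, by the volume bound of Hardt and Talwar. But such differences are at most logarithmic in $N$, so they are no larger than the gaps in the general approximations.

**[0004]** This leaves a question that does not seem to have been asked. *For a given list of magnitudes, what range of errors can relabeling produce, where does a typical filter lie in this range, and what makes a labeling cheap?*

## SUMMARY

**[0005]** Let $G$ be an abelian group of order $N\ge4$, and let $d=\lfloor\log N\rfloor$, with $\log$ in base 2. Throughout,
$$0<\varepsilon\le1,\qquad 0\le\delta\le(\varepsilon/10)^3,\qquad \ell=\ln(1/\delta)\in(6,\infty].$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C$ denotes an absolute constant that may change.

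The *gain* of $h:G\to\mathbb C$ at a character $\gamma\in\widehat G$ is $w(\gamma)=|\hat h(\gamma)|$, where $\hat h(\gamma)=N^{-1}\sum_uh(u)\overline{\gamma(u)}$. Let $\mathrm{opt}(h)$ be the infimum of the mean squared error over all $(\varepsilon,\delta)$-private algorithms for $h*x$, $x\in\mathbb R^G$.

Fix $w_1\ge\dots\ge w_N\ge0$. A *placement* is a bijection $\pi:\{1,\dots,N\}\to\widehat G$, and $h_\pi$ is any filter with gain $w_r$ at $\pi(r)$. For $0\le j\le d$ and $t\in[0,\infty)^{d+1}$ put
$$W_j=2^jw_{2^j},\qquad \Psi(t)=\Big(\sum_{j=0}^d(t_jW_j^2)^{1/3}\Big)^3 .$$
The answer is given by two quantities:
$$\begin{aligned}
U&=\max\{\Psi(t):\ t_j\le2^j\ \text{ and }\ t_j+\dots+t_d\le\min(\ell,\,d-j+1)\ \text{ for all }j\},\\
L&=\max\{\Psi(t):\ t_j\le1\ \text{ for all }j,\quad t_0+\dots+t_d\le\ell\}.
\end{aligned}$$

**[0006] Theorem 1.** *Under the assumptions of [0005], the following hold for every list $w$.*

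*(a) For every placement, Algorithm 2 is $(\varepsilon,\delta)$-private and has error $\lesssim U/\varepsilon^2$. Its cost is dominated by one sort and $O(\log\log N)$ Fourier transforms.*

*(b) For $0<\alpha<1$, at least a $1-\alpha$ fraction of placements satisfy $\mathrm{opt}(h_\pi)\gtrsim\alpha^2U/\varepsilon^2$.*

*(c) $\min_\pi\mathrm{opt}(h_\pi)\asymp L/\varepsilon^2$.*

Keeping only the constraint $\sum t_j\le\ell$ gives $\ell(\sum W_j)^2\asymp\ell\|w\|_1^2$, which is the FMN upper bound. The other constraints measure how far it can be improved.

**[0007]** For nonempty $\Lambda\subseteq\widehat G$, the *ideal band-pass filter* $h_\Lambda$ has gain 1 on $\Lambda$ and 0 elsewhere. At $\delta=0$, define its *price* as $P(\Lambda)=\varepsilon^2\mathrm{opt}(h_\Lambda)/|\Lambda|^2$. The *additive energy* $\mathrm{En}(\Lambda)$ is the number of solutions of $\gamma_1\gamma_2=\gamma_3\gamma_4$ in $\Lambda$.

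**Theorem 2.** *Let $\delta=0$, $0<\varepsilon\le1$ and $|\Lambda|=k$.*

*(a) On every group, $P(\Lambda)\gtrsim\log(2k^3/\mathrm{En}(\Lambda))$.*

*(b) Let $G=\mathbb Z_2^d$, $P\ge\max(1,P(\Lambda))$ and $0<\eta<1$. For some $m\lesssim(P/\eta^2)^3$, all but $\eta k$ elements of $\Lambda$ are covered by $m$ subspaces, each of size at most $2^mk$.*

*(c) Conversely, if $G=\mathbb Z_2^d$ and $\Lambda$ is covered by $m$ subspaces of size at most $2^mk$, then $P(\Lambda)\lesssim m^3$.*

**[0008]** All the lower bounds come from one test, Proposition 4. It correlates the score of the smoothed noise with a random Riesz product. The main step splits the score into martingale differences, so that each difference sees only the part of the product whose second moment can be controlled.

Several ingredients are borrowed. The reduction to additive noise follows Bhaskara et al. Correlating with a score is the idea of fingerprinting and of the score attack of Cai, Wang and Zhang (arXiv:2303.07152). Riesz products are classical test functions, used by Sidon and Halász. Wengiel (arXiv:2611.06998) uses random ones in discrepancy theory, with the remainder bounded in mean square. Obtaining pure privacy through sparse Laplace noise on the input is due to Zou (arXiv:2611.04721). We apply that device to a spectral partition like FMN's, with a different sparsity in each part.

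## DETAILED DESCRIPTION

### Convolution and the Privacy Model

**[0009]** Inputs $x,x'\in\mathbb R^G$ are neighbors if $\|x-x'\|_1\le1$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal A(x)\in B]\le e^\varepsilon\Pr[\mathcal A(x')\in B]+\delta$ for all neighbors and all measurable $B$. As in FMN,
$$\mathrm{MSE}=\sup_{x\in\mathbb R^G}N^{-1}\,\mathbb E\|\mathcal A(x)-h*x\|_2^2 .$$
Algorithms use real arithmetic and exact sampling.

Write $X(\gamma)=\sum_ux_u\overline{\gamma(u)}$, so that $h*x=\sum_\gamma\hat h(\gamma)X(\gamma)\gamma$. By Parseval's identity, the task is to produce estimates $\tilde X(\gamma)$ with small error
$$\sum_\gamma w(\gamma)^2\,\mathbb E|\tilde X(\gamma)-X(\gamma)|^2 .$$
Hence $\mathrm{opt}$ ignores phases and is monotone in each gain. Characters of gain zero need no estimate.

Complex filters are only a convenience. Since $X(\bar\gamma)=\overline{X(\gamma)}$, a weighted average of the two estimates shows that $\mathrm{opt}$ depends only on the sums $w(\gamma)^2+w(\bar\gamma)^2$. A real filter can realize the same sums.

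**[0010]** We use three standard facts (Dwork and Roth, *The Algorithmic Foundations of Differential Privacy*).

- For a map of $\ell_1$-sensitivity 1, independent Laplace noise of scale $1/\eta$ gives $(\eta,0)$-privacy.
- For a map of $\ell_2$-sensitivity 1 and $\delta>0$, independent Gaussian noise of standard deviation $4\sqrt\ell/\varepsilon$ gives $(\varepsilon/2,\delta)$-privacy.
- Privacy parameters add under composition.

### Lower Bounds

**[0011]** The functions $\phi_\gamma=\operatorname{Re}\gamma+\operatorname{Im}\gamma$ form a real orthonormal basis for the uniform probability measure on $G$, and $\phi_\gamma^2\le2$. Averages over $G$ are written $\mathbb E_u$.

**Lemma 3.** *Let an $(\varepsilon,\delta)$-private algorithm have finite MSE. Let $\Lambda$ be a set of characters of positive gain, and let $v_u=(\phi_\gamma(u))_{\gamma\in\Lambda}$. There is a random vector $n\in\mathbb R^\Lambda$ such that $\sum_\gamma w(\gamma)^2\mathbb En_\gamma^2\le2\,\mathrm{MSE}$ and, for all $u$, all Borel $B$ and both signs,*
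$$\Pr[n\in B]\le e^{2\varepsilon}\Pr[n\pm v_u\in B]+\delta.\tag{1}$$

*Proof.* The vector $\mathcal B(x)=(\operatorname{Re}\tilde X(\gamma)-\operatorname{Im}\tilde X(\gamma))_\gamma$ privately estimates $Vx=\sum_ux_uv_u$, with at most twice the squared error. Draw $Z\in\mathbb Z^G$ with probabilities proportional to $e^{-\varepsilon\|z\|_1}$, and set $n=\mathcal B(Z)-VZ$. For each $z$,
$$\Pr[\mathcal B(z)-Vz\in B]\le e^\varepsilon\Pr[\mathcal B(z\pm e_u)-V(z\pm e_u)\pm v_u\in B]+\delta .$$
Average over $z$ and shift the summation variable. The shift costs another factor $e^\varepsilon$. ∎

**[0012]** Take disjoint nonempty sets $\Lambda_0,\dots,\Lambda_J\subseteq\widehat G$ of sizes $k_j$, and numbers $0<s_j\le k_j/4$. Put $a_\gamma=\sqrt{s_j/k_j}$ for $\gamma\in\Lambda_j$, and write $\Lambda_{\ge j}=\bigcup_{l\ge j}\Lambda_l$. On $G\times G$, define $\Phi_\gamma(u,u')=\phi_\gamma(u)\phi_\gamma(u')$ and
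$$\rho_j=\frac1{k_j}\sum_{\gamma\in\Lambda_j}\Phi_\gamma,\qquad K_j=\sum_{l\ge j}s_l\rho_l,\qquad R_j=\prod_{\gamma\in\Lambda_{\ge j}}(1+a_\gamma^2\Phi_\gamma)-1-K_j .$$
For $j\le i$ let $e_{ij}=\mathbb E_{u,u'}[\rho_iR_j]$. Writing $a_A$ and $\phi_A$ for products over $A$, expansion gives
$$e_{ij}=\frac1{k_i}\sum_{\gamma\in\Lambda_i}\ \sum_{A\subseteq\Lambda_{\ge j},\,|A|\ge2}a_A^2\,(\mathbb E_u\phi_\gamma\phi_A)^2\ \ge0.\tag{2}$$
Call the family $(\Lambda_j,s_j)$ *admissible* if
$$\sum_js_j\le\ell/6\qquad\text{and}\qquad\sum_{j\le i}\sqrt{k_je_{ij}}\le\sqrt{s_i}/5\quad\text{for every }i.\tag{3}$$

**Proposition 4.** *If the family is admissible and all gains on $\Lambda_j$ are at least $\omega_j\ge0$, then*
$$\mathrm{opt}(h)\gtrsim\varepsilon^{-2}\Big(\sum_j(s_jk_j^2\omega_j^2)^{1/3}\Big)^3 .$$

*Proof.* By (2), deleting sets from the family preserves admissibility, so assume all $\omega_j>0$. Take $n$ from Lemma 3 on $\bigcup_j\Lambda_j$. A subscript $[j]$ denotes restriction to $\Lambda_j$.

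Let $\sigma_j^2=\mathbb E|n_{[j]}|^2/k_j$, which is positive by (1). We show that
$$Q:=\sum_j\sqrt{s_jk_j}/\sigma_j\lesssim\varepsilon.\tag{4}$$
This suffices, because Hölder's inequality gives
$$\sum_j(s_jk_j^2\omega_j^2)^{1/3}\le Q^{2/3}\Big(\sum_jk_j\sigma_j^2\omega_j^2\Big)^{1/3}\le Q^{2/3}(2\,\mathrm{MSE})^{1/3}.$$

Rescale by $\nu_{[j]}=n_{[j]}/\sigma_j$ and $(b_u)_{[j]}=(v_u)_{[j]}/\sigma_j$. Then (1) holds for $\nu$ and $b_u$. With $\kappa^2=\sum_jk_j/\sigma_j^2$, we have $|b_u|^2\le2\kappa^2$ and $\mathbb E_u|b_u|^2=\kappa^2$.

*Step 1: $\kappa\le22\varepsilon$.* Orthonormality gives $\mathbb E_u\mathbb E\langle\nu,b_u\rangle^2=\kappa^2$, while $\mathbb E_u|b_u|^4\ge\kappa^4$. So for some $u$ with $b_u\ne0$, the variable $\zeta=\langle\nu,b_u\rangle/|b_u|^2$ satisfies $\mathbb E\zeta^2\le\kappa^{-2}$. Iterating (1) $m=\lceil1/\varepsilon\rceil$ times,
$$\Pr[|\zeta|<m/2]\le e^4\Pr[|\zeta+m|<m/2]+me^4\delta .$$
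The last term is below $1/2$. Chebyshev's inequality gives $1/2\le4(1+e^4)/(m\kappa)^2$, which proves the step.

*Step 2: smoothing.* Let $g$ be an independent standard Gaussian vector. For $\lambda\in[16,32]$ put
$$Y=\nu+\sqrt\lambda\,g,\qquad\mu_j=\mathbb E[g\mid Y_{[\ge j]}],\qquad\mu_{J+1}=0,\qquad\Delta_j=\mu_j-\mu_{j+1}.$$
The vector $\Delta_j$ is supported on $\Lambda_{\ge j}$ and is a function of $\lambda$, $\nu$ and $g_{[\ge j]}$.

Let $H$ denote differential entropy. De Bruijn's identity says that $\frac{d}{d\lambda}H(Y_{[\ge j]})$ is half the Fisher information of $Y_{[\ge j]}$, that is, $\mathbb E|\mu_j|^2/(2\lambda)$. Martingale differences are orthogonal, so
$$\mathbb E|\Delta_j|^2=2\lambda\frac d{d\lambda}H(Y_{[j]}\mid Y_{[>j]}).$$
This conditional entropy is at least $\frac{k_j}2\ln(2\pi e\lambda)$, by conditioning also on $\nu$. It is at most $\frac{k_j}2\ln(2\pi e(\lambda+1))$, since $\mathbb E|Y_{[j]}|^2=(\lambda+1)k_j$.

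From now on, expectations also average over $\lambda$ uniform in $[16,32]$. Integrating gives
$$\mathbb E|\Delta_j|^2\le2k_j\ln(33/16)\le\tfrac32k_j.\tag{5}$$

*Step 3: privacy bounds a correlation from above.* Let $\xi_\gamma=\operatorname{sign}g_\gamma$ and
$$f_u=\prod_\gamma\big(1+a_\gamma\xi_\gamma\phi_\gamma(u)\big),\qquad\Theta=\mathbb E_u\mathbb E\big[f_u\langle\mu_0,b_u\rangle\big].$$
Then $f_u\ge0$, $\mathbb Ef_u=1$ and $\mathbb Ef_u^2\le\exp(2\sum_js_j)$.

Fix $\lambda$. Let $p$ be the density of $Y$, and let $S_u=\langle\mu_0,b_u\rangle/\sqrt\lambda$. By Jensen's inequality,
$$\frac{p(Y\mp b_u)}{p(Y)}=\mathbb E\Big[e^{\pm\langle g,b_u\rangle/\sqrt\lambda-|b_u|^2/(2\lambda)}\,\Big|\,Y\Big]\ge e^{\pm S_u-\kappa^2}.$$
The vector $Y$ inherits (1). Integrate over the event $B=\{\pm S_u\ge2\varepsilon+\kappa^2+r\}$, where $r>0$, to get $e^{2\varepsilon+r}\Pr B\le e^{2\varepsilon}\Pr B+\delta$. Hence $\Pr B\le\delta/(e^r-1)$, and
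$$\mathbb E(|S_u|-2\varepsilon-\kappa^2)_+^2\le\int_0^\infty\frac{4\delta r}{e^r-1}\,dr\le7\delta .$$
Cauchy–Schwarz now gives
$$\mathbb E[f_uS_u]\le2\varepsilon+\kappa^2+\sqrt{7\delta}\,e^{\sum_js_j}.$$
By (3), the last term is at most $\sqrt7\,\delta^{1/3}\le\varepsilon$. With Step 1, this yields $\Theta\lesssim\varepsilon$.

*Step 4: accuracy bounds it from below.* Write $f_u=1+\sum_\gamma a_\gamma\xi_\gamma\phi_\gamma(u)+r_u$. The constant contributes nothing to $\Theta$, since $\mathbb E\mu_0=0$. By orthonormality, the linear part contributes
$$\sum_j\frac{\sqrt{s_j/k_j}}{\sigma_j}\,\mathbb E\langle\xi_{[j]},(\mu_0)_{[j]}\rangle .$$
The conditional mean estimates $g$ at least as well as $Y/\sqrt\lambda$ does, so $\mathbb E|(g-\mu_0)_{[j]}|^2\le k_j/16$. Thus $\mathbb E\langle\xi_{[j]},(\mu_0)_{[j]}\rangle\ge(\sqrt{2/\pi}-1/4)k_j$, and the linear part contributes at least $Q/2$.

For the remainder, use $\mu_0=\sum_j\Delta_j$. The signs outside $\Lambda_{\ge j}$ are independent of $(\Delta_j,g_{[\ge j]})$. So in the term containing $\Delta_j$, we may replace $r_u$ by
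$$r_u^j=\sum_{A\subseteq\Lambda_{\ge j},\,|A|\ge2}a_A\xi_A\phi_A(u).$$
Since $\mathbb E[r_u^jr_{u'}^j]=R_j(u,u')$, we have
$$\mathbb E\big|\mathbb E_u[r_u^j(b_u)_{[i]}]\big|^2=k_ie_{ij}/\sigma_i^2 .$$
By the support of $\Delta_j$, then (5) and (3), the remainder contributes at most
$$\sum_i\sum_{j\le i}\Big|\mathbb E\big\langle(\Delta_j)_{[i]},\mathbb E_u[r_u^j(b_u)_{[i]}]\big\rangle\Big|\le\sqrt{\tfrac32}\sum_i\frac{\sqrt{k_i}}{\sigma_i}\sum_{j\le i}\sqrt{k_je_{ij}}\le\frac Q4$$
in absolute value. Therefore $Q/4\le\Theta\lesssim\varepsilon$, which is (4). ∎

**[0013]** The $j$-th *octave* of a placement is $O_j=\{\pi(r):2^j\le r<2^{j+1},\ r\le N\}$. In the next two proofs, $J=d-2$ and $\Lambda_j=O_j$. Thus $k_j=2^j$, and fewer than $N/2$ characters are used. We take $\omega_j=w_{2^{j+2}}$, so that $k_j\omega_j=W_{j+2}/4$.

A single character with $s=1/4$ is admissible, so $\mathrm{opt}\gtrsim w_1^2/\varepsilon^2$. This accounts for the terms $j=0,1$ of $\Psi$. Consequently, for $t$ feasible for $U$ or $L$, and $0<\tau\le1$,
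$$\text{an admissible }s\text{ with all }s_j\ge\tau t_{j+2}\quad\text{gives}\quad\mathrm{opt}(h_\pi)\gtrsim\tau\Psi(t)/\varepsilon^2.\tag{6}$$

**[0014] Proof of Theorem 1(b).** Let $t$ attain $U$, let $\tau\le1/20$, and put
$$s_j=\tau\big(t_{j+2}+2^{-(d-j)/4}\big),\qquad T_j=\sum_{l\ge j}s_l .$$
Then $s_j\le k_j/4$, $T_0\le\tau(\ell+5)\le\ell/6$, and $T_j\le3\tau(d-j)$.

Let $\pi$ be uniformly random, and index the terms of (2) by a rank $r$ and a set $A$ of ranks. Since $|A|\ge2$, there is $r'\in A\setminus\{r\}$. Condition on $\pi$ at the other ranks of $A\cup\{r\}$. Then $\pi(r')$ is uniform on at least $N/2$ characters. The squared average in (2) equals $(\mathbb E_uF\phi_{\pi(r')})^2$ for a fixed function $F$ with $F^2\le2^{|A|}$. By Bessel's inequality, its expectation is at most $2^{|A|+1}/N$.

Summing over $A$,
$$\mathbb E_\pi e_{ij}\le\frac2N\big(e^{2T_j}-1-2T_j\big)\le\frac4NT_j^2e^{2T_j}.$$
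Since $3\tau\le0.15<(\ln2)/4$, it follows that
$$\mathbb E_\pi\sqrt{k_je_{ij}}\le2T_je^{T_j}2^{-(d-j)/2}\lesssim\tau2^{-(d-j)/4}.$$
Using $s_i\ge\tau2^{-(d-i)/4}$, we obtain
$$\mathbb E_\pi\sum_is_i^{-1/2}\sum_{j\le i}\sqrt{k_je_{ij}}\lesssim\sqrt\tau\sum_i2^{-(d-i)/8}\lesssim\sqrt\tau .$$
By Markov's inequality, (3) fails with probability at most $C\sqrt\tau$. Take $\tau$ to be a small constant times $\alpha^2$ and apply (6). ∎

**[0015]** For fixed placements we use a pointwise bound. If $|y|\le1/2$, then $y-y^2\le\ln(1+y)\le y$. So for any family as in [0012], the product defining $R_j$ equals $e^{K_j-\theta}$ with $0\le\theta\le4\sum_{l\ge j}s_l^2/k_l$. Thus $-\theta\le R_j\le e^{K_j}-1-K_j$, and
$$|R_j|\le\sum_{r\ge2}\frac{|K_j|^r}{r!}+4\sum_{l\ge j}\frac{s_l^2}{k_l}.\tag{7}$$
The $\Phi_\gamma$ are orthonormal on $G\times G$ and bounded by 2. Hence $\|\rho_l\|_2=k_l^{-1/2}$, and $\|\rho_l\|_q\le2k_l^{-1/q}$ for $q\ge2$.

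**Proof of the lower bound in Theorem 1(c).** Fix any placement, and let $t$ attain $L$. By [0013], we may assume that $t_2,\dots,t_d$ are not all zero. For a small absolute constant $\tau$, put
$$s_j=\tau\max_{0\le l\le J}t_{l+2}\,2^{-|j-l|/8}.$$
Then $0<s_j\le\tau$, $\sum s_j\le24\tau\ell$, and $s_j\le2^{|i-j|/8}s_i$ for all $i,j$. Summing geometric series gives
$$\|K_j\|_4\lesssim s_jk_j^{-1/4},\qquad\|K_j\|_q\le4\tau q\,k_j^{-1/q}\quad(q\ge2).$$
For $r\ge2$, Hölder's inequality yields
$$\frac{\|K_j^r\|_2}{r!}\le\frac{\|K_j\|_4\,\|K_j\|_{4(r-1)}^{r-1}}{r!}\lesssim s_jk_j^{-1/2}(16e\tau)^{r-1}.$$
The last sum in (7) is $\lesssim\tau s_j/k_j$. Hence $\|R_j\|_2\lesssim\tau s_jk_j^{-1/2}$, and for $j\le i$,
$$k_je_{ij}\le k_j\|\rho_i\|_2\|R_j\|_2\lesssim\tau s_i\,2^{-3(i-j)/8}.$$
So (3) holds when $\tau$ is small enough, and (6) applies. ∎

### Upper Bounds

**[0016]** Let $B$ be a set of characters of positive gain. Suppose that $M\ge\sum_{\gamma\in B}w(\gamma)$ and $c\ge1$ satisfy
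$$\max_{\gamma\in B}w(\gamma)\le4^cM/N.\tag{8}$$

> **Algorithm 1: ONE BLOCK**, with budget $\eta$
>
> 1. Set $q=4^{-c}$ and $\beta=5\sqrt c/\eta$.
> 2. Independently for each $u\in G$, let $z_u$ be Laplace of scale 1 with probability $q$, and zero otherwise.
> 3. With independent standard Gaussians $g_\gamma,g'_\gamma$, output for each $\gamma\in B$
> $$\tilde X(\gamma)=\sum_u(x_u+\beta z_u)\overline{\gamma(u)}+\beta\sqrt{M/w(\gamma)}\,(g_\gamma+\mathrm ig'_\gamma).$$

**Lemma 5.** *On any finite abelian group, under (8), Algorithm 1 is $(\eta,0)$-private and its error on $B$ is at most $100\,cM^2/\eta^2$.*

*Proof.* By (8), the error is
$$2\beta^2\sum_{\gamma\in B}w(\gamma)^2\big(Nq+M/w(\gamma)\big)\le4\beta^2M^2 .$$

For privacy, vary one coordinate $x_u$ and condition on all $z_{u'}$ with $u'\ne u$. After a fixed affine change of coordinates, the output is $(x_u/\beta+z_u)a+\mathcal N(0,I)$. Here $a=(\sqrt{w(\gamma)/M}\,\overline{\gamma(u)})_\gamma$ is viewed as a real vector, and $|a|\le1$. This output can be simulated from the scalar $y=x_u/\beta+z_u+\mathcal N(0,1)$, as $ya+\mathcal N(0,I-aa^T)$.

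The scalar noise has density $p=(1-q)\varphi+q\psi$, where $\varphi$ is the Gaussian density and $\psi$ is its convolution with the Laplace density. We have $|\psi'|\le\psi$ and $\psi(0)>1/5$, so $\varphi(y)/\psi(y)\le2e^{|y|-y^2/2}$. Therefore
$$|p'(y)|/p(y)\le1+|y|\min\big(1,\,2\cdot4^ce^{|y|-y^2/2}\big)\le5\sqrt c .$$
For the last inequality, when $|y|\ge4\sqrt c$ the second summand is at most $2|y|e^{-y^2/8}<2$.

Changing $x_u$ by $\theta$ therefore changes probabilities by a factor of at most $e^{\eta|\theta|}$. Remove the conditioning, and then change the coordinates one at a time. ∎

**[0017]** Partition the octave indices into *blocks* $I$. Put $M_I=\sum_{j\in I}W_j$, which bounds the total gain in the block, and discard blocks with $M_I=0$. Say that $I$ has *cost* $c_I$ if, for every $0<\eta\le1$, some $(\eta,0)$-private routine has error $\lesssim c_IM_I^2/\eta^2$ on its characters.

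> **Algorithm 2: SPECTRAL BLOCKS**
>
> 1. If $\sum c_I\le\ell$, set $T_I=c_I$. Otherwise set $T_I=\min(c_I,\theta M_I)$, choosing $\theta$ so that $\sum T_I=\ell$.
> 2. On the blocks with $T_I=c_I$, run their routines with budgets proportional to $(c_IM_I^2)^{1/3}$ and summing to $\varepsilon/2$.
> 3. Let $M$ be the sum of $M_I$ over the other blocks. For their characters of positive gain, add $4\varepsilon^{-1}\sqrt{\ell M/w(\gamma)}\,(g_\gamma+\mathrm ig'_\gamma)$ to $X(\gamma)$.
> 4. Output $\sum_\gamma\hat h(\gamma)\tilde X(\gamma)\gamma$.

**Lemma 6.** *Algorithm 2 is $(\varepsilon,\delta)$-private, with error $\lesssim\Gamma^3/\varepsilon^2$, where $\Gamma=\sum_I(T_IM_I^2)^{1/3}$.*

*Proof.* The vector $(\sqrt{w(\gamma)/M}\,X(\gamma))_\gamma$ in step 3 has $\ell_2$-sensitivity at most 1, and that step is empty when $\delta=0$. Privacy follows from [0010].

Substituting the budgets shows that step 2 has error $\lesssim\Gamma^3/\varepsilon^2$. If step 3 is not empty, its error is at most $32\ell M^2/\varepsilon^2$. Its blocks give $\Gamma\ge\theta^{1/3}M$. Also $M_I\ge T_I/\theta$ for every block, so $\Gamma\ge\theta^{-2/3}\ell$. Multiplying the square of the first bound by the second gives $\Gamma^3\ge\ell M^2$. ∎

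**[0018] Proof of Theorem 1(a).** We use two kinds of blocks.

Each $j$ with $2^j\le d$ is a block by itself, of cost $2^j$. Its routine is the Laplace mechanism on the real and imaginary parts of its coefficients, whose $\ell_1$-sensitivity is at most $2^{j+1}$.

For $c=1,2,4,\dots$, the remaining indices with $c\le d-j+1<2c$ form a block $I$. For these indices $2^j\ge N4^{-c}$, so the gains in $O_j$ are at most $W_j/2^j\le4^cM_I/N$. By Lemma 5, this block has cost $c$.

There are $O(\log d)$ blocks, and each needs one Fourier transform. Put $t_j=T_IW_j/(8M_I)$ for $j\in I$, and $t_j=0$ on discarded blocks. Then $\Psi(t)=\Gamma^3/8$, and it remains to check that $t$ is feasible for $U$.

We have $\sum t_j\le\ell$ and $t_j\le c_I\le2^j$. If $2^j>d$, the costs of the blocks meeting $[j,d]$ sum to at most $2(d-j+1)$. If $2^j\le d$, then $j\le d/2$. All costs together sum to at most $4(d+1)$, so in this case
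$$t_j+\dots+t_d\le(d+1)/2\le d-j+1 .$$
Hence $\Gamma^3\le8U$, and Lemma 6 finishes the proof. ∎

**[0019] Proof of the upper bound in Theorem 1(c).** We use a smooth form of the standard hierarchical histogram. Write $G=\prod_i\mathbb Z_{n_i}$ with all $n_i\ge2$. Give the character with frequency $(f_1,f_2,\dots)$, $0\le f_i<n_i$, the rank $1+f_1+n_1f_2+n_1n_2f_3+\cdots$.

Fix $j$ and put $k=\min(2^{j+1},N)$. Choose $i$ with $D=n_1\cdots n_{i-1}<k\le Dn_i$, and let $m=\lceil k/D\rceil$. The first $k$ characters have $f_i<m$ and all later coordinates zero. Take the Fejér kernel
$$F(y)=\sum_{|f|<2m}\Big(1-\frac{|f|}{2m}\Big)e^{2\pi\mathrm ify}\ge0 .$$
Distribute $x_u$ among the bins $(u_1,\dots,u_{i-1},b)$, $b\in\mathbb Z_{4m}$, with weights $\frac1{4m}F\big(\frac{u_i}{n_i}-\frac b{4m}\big)$. These weights sum to 1. So adding Laplace noise of scale $1/\eta$ to each of the $4mD\le8k$ bins is $(\eta,0)$-private.

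For each of the first $k$ characters, the corresponding Fourier sum of the noiseless bins is $(1-\frac{f_i}{2m})X(\gamma)$. Dividing by this factor, which exceeds $1/2$, gives an unbiased estimate of variance at most $64k/\eta^2$. The error on $O_j$ is therefore at most $128W_j^2/\eta^2$.

Thus every octave is a block of cost 1. The resulting numbers $T_I$ are feasible for $L$, and Lemma 6 gives error $\lesssim L/\varepsilon^2$. ∎

### Generalizations and Applications

**[0020] The largest effect of relabeling.** Put $\ell^*=\min(\ell,\log N)$. The choice $t_j=W_j/\sum_lW_l$ and Hölder's inequality give
$$\Big(\sum W_j\Big)^2\le L\le U\lesssim\ell^*\Big(\sum W_j\Big)^2 .$$
For $k$ unit gains and all others zero, $W_j=2^j$ up to $j=\lfloor\log k\rfloor$ and vanishes afterwards. The last nonzero term dominates, so
$$L\asymp k^2,\qquad U\asymp k^2\min\{k,\ \ell,\ \log(2N/k)\}.$$
Relabeling therefore changes the error by a factor $O(\ell^*)$, and $k=\lceil\sqrt N\rceil$ shows that this is sharp. At $\delta=0$, random frequencies show the same factor that Hardt and Talwar found for random sign matrices.

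**[0021] Compressible filters.** The extremal list in FMN's definition of compressibility is, up to scale, $w_r=r^{-p/2}$. With constants now depending on $p$, Theorem 1 gives these orders for $\varepsilon^2\mathrm{opt}$.

| Decay | Best placement | Typical and worst placement |
|---|---|---|
| $0<p<2$ | $N^{2-p}$ | $N^{2-p}$ |
| $p=2$ | $\ell^*\log^2N$ | $\ell^*\log^2N$ |
| $2<p<3$ | $1$ | $(\ell^*)^{3-p}$ |
| $p=3$ | $1$ | $\log^3\ell^*$ |
| $p>3$ | $1$ | $1$ |

Here $W_j=2^{j(1-p/2)}$. For $p<2$, the constraint $t_j\le d-j+1$ makes the last octave dominate. For $p=2$, take $t_j=\min(1,\ell/(d+1))$ and use [0020]. For $p>2$, the series defining $L$ converges. For $U$, use $t_j\le\min(2^j,2\ell^*)$ from above, and from below take $t_j=2^j/4$ when $2^j\le\ell^*$ and $t_j=0$ otherwise.

So relabeling has an unbounded effect exactly when $2<p\le3$. At $p=2$, the order that Harrison and Leeman found for running sums (at fixed $\varepsilon$) holds, with unrestricted inputs, for every placement on every group.

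**[0022] Band-pass filters. Proof of Theorem 2(a).** Use the single set $\Lambda_0=\Lambda$, with $\rho=\rho_0$ and $s=s_0\le k/4$. By (7),
$$ke_{00}\le\tfrac12ks^2\,\mathbb E\big[|\rho|^3e^{s|\rho|}\big]+4s^2/\sqrt k.\tag{9}$$
If the right side is at most $s/25$, Proposition 4 gives $P(\Lambda)\gtrsim s$.

Let $D=k^{-1}\sum_{\gamma\in\Lambda}\gamma$ and $A=k^3/\mathrm{En}(\Lambda)\in[1,k]$. Then $\rho(u,u')=\operatorname{Re}D(u-u')+\operatorname{Im}D(u+u')$ and $\|D\|_4^4=1/(Ak)$. Hence
$$\mathbb E|\rho|^3\le\|\rho\|_2\|\rho\|_4^2\le4/(k\sqrt A).$$
The right side of (9) is thus at most $6s^2e^{2s}/\sqrt A$. Take $s$ to be a small constant times $\ln(2A)$. ∎

For an explicit example, take $\Lambda=\{(y,y^3):y\in\mathbb F_{2^n}\}\subset\mathbb Z_2^{2n}$, which has energy below $3k^2$. By part (a) and [0020], its price is $\asymp\log N$. A subspace of the same size has price $\asymp1$.

**[0023] The Boolean cube.** This is the group of FMN's generalized marginals. We use three published results for subsets of $\mathbb Z_2^d$, with $K\ge2$.

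- *Balog–Szemerédi–Gowers* (Tao and Vu, *Additive Combinatorics*, §2.5). If $\mathrm{En}(B)\ge|B|^3/K$, then some $B_1\subseteq B$ has $|B_1|\ge K^{-C}|B|$ and $|B_1+B_1|\le K^C|B_1|$.
- *Gowers, Green, Manners and Tao* (*On a conjecture of Marton*, Ann. of Math. 2025). If $|B_1+B_1|\le K|B_1|$, then $B_1$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|B_1|$.
- *Chang* (Duke Math. J. 2002). If $B'$ has density $\alpha$ in a space $V$, then the characters of $V$ with $|\mathbb E_{z\in B'}\gamma(z)|\ge\theta$ span a space of dimension $O(\theta^{-2}\log(2/\alpha))$.

**Proof of Theorem 2(b).** We first claim that some subspace of size at most $2^{CP^3}k$ contains at least $k/(CP)$ elements of $\Lambda$.

Let $s$ be a sufficiently large constant times $P$. If $k\le(400s)^2$, the span of $\Lambda$ proves the claim. Otherwise $s\le k/4$, and the right side of (9) must exceed $s/25$, or Proposition 4 would give $P(\Lambda)>P$.

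On this group $\rho(u,u')=D(u+u')$ and $|D|\le1$. Put $\theta=1/(100s)$. The last term of (9) is at most $s/100$. So is the contribution of the points with $|D|\le\theta$, because $\mathbb ED^2=1/k$. Therefore one of the sets $\{D>\theta\}$ and $\{D<-\theta\}$, call it $B$, satisfies
$$|B|\ge Ne^{-s}/(50sk).$$
Every nonempty $B'\subseteq B$ has
$$\frac1k\sum_{\gamma\in\Lambda}\big|\mathbb E_{z\in B'}\gamma(z)\big|\ge\theta.\tag{10}$$
Taking $B'=B$ gives
$$\mathrm{En}(B)=\frac1N\sum_\gamma\Big|\sum_{z\in B}\gamma(z)\Big|^4\ge\frac{k\theta^4|B|^4}N\ge e^{-Cs}|B|^3 .$$

The first two cited results now give a subspace $V$ with $|V|\le|B|$, and a coset of $V$ meeting $B$ in a set $B'$ of size at least $e^{-Cs}|B|$. Thus $B'$ has density at least $e^{-Cs}$ in that coset, and $N/|V|\le e^{Cs}k$.

By (10), at least $\theta k/2$ elements of $\Lambda$ satisfy $|\mathbb E_{B'}\gamma|\ge\theta/2$. Translating $B'$ into $V$ does not change these absolute values. By Chang's theorem, the restrictions of these characters to $V$ span a space of dimension $O(s^3)$. The characters therefore lie in a subspace of size $2^{O(s^3)}N/|V|\le2^{O(s^3)}k$. This proves the claim.

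Apply the claim repeatedly to the part of $\Lambda$ not yet covered. While that part has at least $\eta k$ elements, monotonicity of $\mathrm{opt}$ bounds its price by $P/\eta^2$. Each step then covers at least $\eta^3k/(CP)$ new elements, using a subspace of size at most $2^{C(P/\eta^2)^3}k$. There are $O(P/\eta^3)$ steps. ∎

**Proof of Theorem 2(c).** Partition $\Lambda$ into at most $m$ nonempty sets $B_i$, each inside a covering subspace $V_i$. Characters in $V_i$ factor through $G/V_i^\perp$, which has order $|V_i|\le2^mk$. Summing $x$ over cosets does not increase $\ell_1$ distances.

Run Algorithm 1 on each quotient with $M=|B_i|$, $c=m+\log(k/|B_i|)$ and budget $\varepsilon/m$. Condition (8) holds, and the total error is
$$\lesssim\frac{m^2}{\varepsilon^2}\sum_i|B_i|^2\Big(m+\log\frac k{|B_i|}\Big)\lesssim\frac{m^3k^2}{\varepsilon^2}.\qquad∎$$

**[0024]** In conclusion, for unrestricted inputs and the parameters of [0005], the sorted magnitudes confine the optimal error between constant multiples of $L/\varepsilon^2$ and $U/\varepsilon^2$. Both ends are attained, and most placements lie at the upper end. We do not give a constant-factor formula for each individual placement, and we do not claim that the exponents in Theorem 2 are sharp.
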